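# Staggering `ASkewSGD`: Quantization-Aware Training at the Optimal Bit Rate for Nonconvex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

How many bits does a trained model need if its loss may rise by at most $\varepsilon$, and can training find such a short description? Convergence theorems for `ASkewSGD` describe stationary points of a relaxed problem, but they do not bound the loss of the quantized model. Sharp bounds in the literature rest on a quadratic model of the loss. We give a sharp worst-case answer for smooth nonconvex losses, whose Hessian may change completely during quantization. The answer is an explicit log-determinant. It is attained in polynomial time by enforcing the quantization constraints one after another, in a random basis, and retraining the free weights in between. Scalar grids lose at most $0.255$ bit per weight, and lattice grids remove this loss. Retraining is essential: on an explicit class of losses, every method that sees only the Hessian of the trained model needs asymptotically twice as many bits.

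## Contributions

- We introduce `StaggerGD`, a staggered form of annealed constrained training. Its output always meets the prescribed loss, and we bound its expected length without convexity (Theorem 1). The curvature profile is needed only where the loss is acceptable, and negative curvature counts in our favour.
- We prove a matching lower bound for all quantizers, whatever their running time (Theorem 2).
- Using a random codebook in place of a grid, we obtain a dimension-free bound that stays sharp far below one bit per weight (Theorem 3).
- We separate training from all one-shot rounding against a quadratic model (Theorem 4).

## 1 Background

Let $\ell:\mathbb R^d\to\mathbb R$ be an $L$-smooth training loss. Let $w^*$ be a stationary point with $\|w^*\|\le R$, and write $\ell^*=\ell(w^*)$. The report of Wong [1] asks for an algorithm that turns such continuous weights into quantized weights of comparable quality. To make the question quantitative, we count bits.

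**Definition 1 (Quantizer).** *An encoder and a decoder share a random seed. For each seed, the decoder maps the words of a prefix-free binary code to points of $\mathbb R^d$. It may depend on the parameters of a class of losses, but not on $\ell$ or $w^*$. The encoder has access to $\ell$ and $w^*$ and selects a word. We write $\mathrm{len}$ for its length and $\hat w$ for the decoded point.*

Flat directions should be cheap to store [13]. We measure flatness as follows.

**Definition 2 (Signed Effective Dimension).** *For a symmetric matrix $H$ with eigenvalues $h_i$, and for $t\ge0$, let*
$$N(H,t)=\sum_{i=1}^d\frac{th_i}{1+t\max(h_i,0)}.$$
*A reference spectrum is a list $L=\lambda_1\ge\dots\ge\lambda_d\ge0$. Its effective dimension is $N_\lambda(t)=\sum_k t\lambda_k/(1+t\lambda_k)$.*

For an allowed loss increase $0<\varepsilon<LR^2/2$, put
$$\kappa=\frac{LR^2}{2\varepsilon},\qquad B(\varepsilon)=\frac12\sum_{k=1}^d\log_2\Big(1+(\kappa-1)\frac{\lambda_k}{L}\Big).$$

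**Goal.** Show that $B(\varepsilon)$ bits are necessary and sufficient for the class of losses whose Hessians have effective dimension at most $N_\lambda$, and that local descent achieves this.

## 2 Existing Works

### 2.1 `ASkewSGD`

Leconte et al. [2] constrain each weight to a union of intervals around the quantization levels, and shrink the intervals through one common tolerance. Wong [1] studies this method under weaker smoothness assumptions. Lemmas 3 and 4 of [1] state that, for small steps, a weight stays in its cell once the intervals have separated.

That observation is our starting point. On a uniform grid all intervals separate together, so all rounding decisions are made together. No weight can then choose its level in response to the final rounding errors of the others. This suggests giving each coordinate its own annealing time.

### 2.2 Rounding Against a Quadratic Model

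`GPTQ` [3] rounds coordinates in turn and compensates using a fixed Hessian. `QuIP` [4] adds a random rotation. `WaterSIC` [5, 6] matches the grid spacings to the Cholesky pivots of the Hessian. For Gaussian weights at high rate, it comes within $0.255$ bit per weight of the rate–distortion limit. We borrow this spacing rule. See [7] for Kronecker-factored Hessians and [8] for the limiting effect of a Haar rotation on `GPTQ`.

Harbuzova et al. [9] treat Gaussian weights and a decoder that does not know the Hessian. They obtain rates of the form $\frac12\sum_k\log(1+T\lambda_k)$ by a nonconstructive argument. Our weights are worst-case, so the distortion attached to such a rate differs from theirs.

All these results concern quadratic losses. Classical theory for nonquadratic distortions [10] works in the high-resolution limit, where a quadratic expansion becomes exact.

### 2.3 Retraining and Random Codes

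Incremental network quantization [11] alternates rounding and retraining, without a rate guarantee. `DiscQuant` [12] rounds by a random walk in insensitive directions and analyses a linearized loss. Section 5.3 uses a related walk, also reminiscent of [16]. It transmits that walk by selection from shared random samples, as in [14, 15].

## 3 The `StaggerGD` Algorithm

Rescale so that $L=1$ and $R^2=d$. Then $\varepsilon=d/(2\kappa)$.

Fix a lattice $\Gamma\subset\mathbb R^r$ of covolume one. Let $G=\frac1r\mathbb E\|e\|^2$, where $e$ is uniform on its Voronoi cell. The main example is the scalar grid $\Gamma=\mathbb Z$, with $G=1/12$. Adding dummy coordinates if necessary, we assume that $J=d/r$ is an integer.

The algorithm has two tuning parameters, $\alpha\in(0,\frac12)$ and $K\ge1$. Set
$$\bar\lambda_k=\max(\lambda_k,\alpha),\qquad \bar\varepsilon=(1-\alpha)\varepsilon,\qquad a=\frac{2\bar\varepsilon}{d},\qquad T=\frac{1-a}{a}.$$

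**Definition 3 (Residual Curvature).** *For $p\in(0,1]$ and $\tau\ge0$, let $S_p(\tau)$ be the solution $s>0$ of*
$$\frac1d\sum_{k=1}^d\frac{s}{p(1+\tau\bar\lambda_k)+(1-p)s}=1.\tag{1}$$

This will be the curvature felt by one weight when a fraction $p$ of the weights can still compensate.

For $1\le j\le J$, let $d_j=d-(j-1)r$ and $p_j=d_j/d$, and abbreviate $S_j=S_{p_j}$. The grid spacings and loss budgets are
$$\Delta_j^2=\frac{\sigma^2}{G\,S_j(T)},\qquad c_0=\ell^*+a\bar\varepsilon,\qquad c_j=c_{j-1}+\frac{r\sigma^2S_j'(T)}{2S_j(T)},\tag{2}$$
where $\sigma$ is determined by $c_J=\ell^*+\bar\varepsilon$.

Fix a smooth convex function $h$ with $h=0$ on $(-\infty,0]$ and $h'=K$ on $[1/K,\infty)$. Stage $j$ trains the objective
$$V_j(w)=\tfrac12\|w\|^2+d\,h\Big(\frac{\ell(w)-c_j}{d}\Big).$$
The first term controls the code length, and the second enforces the budget.

For a subspace $F$, let $P_F$ be the orthogonal projection onto it, and let $H|_F$ be the compression of a matrix $H$ to it. The routine $\mathrm{Retrain}(V,F,w)$ first takes $d$ steps $w\leftarrow w-\gamma P_F\nabla V(w)$. It then repeats the following standard moves until neither applies.

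- If $\|P_F\nabla V(w)\|>1/d$, take another gradient step.
- Otherwise, if $\nabla^2V(w)|_F$ has an eigenvalue below $-1/d$, move a distance $1/(\rho_Vd)$ along a corresponding eigenvector, in a direction of nonpositive slope.

The constants $\gamma$ and $\rho_V$ come from Lemma 5. All choices depend only on $V$, $F$ and the current point.

The seed contains a Haar orthogonal matrix $U=[E_1|\cdots|E_J]$, split into blocks of $r$ columns. It also contains independent shifts $\zeta_j$, each uniform on the Voronoi cell of $\Delta_j\Gamma$. Let $F_j$ be the orthogonal complement of the columns of $E_1,\dots,E_{j-1}$.

**Algorithm 1: `StaggerGD`**

1. Set $w^{(0)}=\mathrm{Retrain}(V_0,\mathbb R^d,(1-a)w^*)$.
2. For $j=1,\dots,J$:
   - Let $q_j$ be the point of $\Delta_j\Gamma+\zeta_j$ nearest to $E_j^\top w^{(j-1)}$, and put $e_j=q_j-E_j^\top w^{(j-1)}$.
   - Set $w^{(j)}=\mathrm{Retrain}(V_j,F_{j+1},w^{(j-1)}+E_je_j)$.
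3. Encode $q=(q_1,\dots,q_J)$ by arithmetic coding, with probabilities proportional to $e^{-\|q\|^2/2\sigma^2}$ on the shifted grid. The decoder returns $\hat w=Uq=w^{(J)}$.

*Fallback.* If $\ell(w^{(j)})>\ell^*+\varepsilon$ for some $j\ge0$, stop and round $w^*$ to $2\kappa^{-1/2}\mathbb Z^d$. This raises the loss by at most $d/(2\kappa)=\varepsilon$. Written in unary, the result takes $O_\kappa(d)$ bits. One flag bit tells the decoder which case occurred.

In the language of `ASkewSGD`, stage $j$ lowers the tolerance of block $j$ to zero while later blocks remain unconstrained. The motion towards the nearest level is performed in a single step.

## 4 Assumptions and Existing Analysis

**Assumption 1.** *The loss is $C^2$, with $\|\nabla^2\ell(w)\|\le L$ and $\|\nabla^2\ell(w)-\nabla^2\ell(w')\|_F\le\rho\|w-w'\|$ for all $w,w'$.*

**Assumption 2.** *$\nabla\ell(w^*)=0$, $\|w^*\|\le R$, and $\ell^*\le\inf\ell+LR^2$.*

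**Assumption 3.** *$N(\nabla^2\ell(w),t)\le N_\lambda(t)$ for all $t\ge0$ and all $w$ with $\ell(w)\le\ell^*+\varepsilon$.*

**Remark.** A3 holds if the $k$-th largest Hessian eigenvalue is at most $\lambda_k$ on this sublevel set, for every $k$. It is weaker than that condition, because negative eigenvalues offset positive ones. It places no restriction on eigenvectors.

We use three known results.

**Lemma 1 (Dithered Rounding [17]).** *The error $e_j$ is uniform on the Voronoi cell of $\Delta_j\Gamma$, and independent of $U$ and the earlier shifts. Moreover, the infimum of $G$ over all lattices in all dimensions is $1/(2\pi e)$.*

**Lemma 2 (Free Compression).** *Let $H_d$ be deterministic symmetric matrices of bounded norm whose spectral laws converge to $\mu$. Let $F$ be a uniformly random subspace with $\dim F/d\to p\in(0,1]$. The expected spectral moments of $H_d|_F$ converge to those of a compactly supported law $\mu_p$. Writing $g_\mu(x)=\int(y+x)^{-1}\,\mathrm d\mu(y)$, we have for all large $x$*
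$$g_\mu\Big(x+\frac{1-p}{p\,g_{\mu_p}(x)}\Big)=p\,g_{\mu_p}(x).\tag{3}$$

*Proof.* See [18] for asymptotic freeness. Equation (3) restates the $R$-transform identity $R_{\mu_p}(y)=R_\mu(py)$ from [19, Lecture 14]. □

**Lemma 3 (Concentration [20, Theorem 5.17]).** *If $d\ge3$ and $f:SO(d)\to\mathbb R$ is $1$-Lipschitz in the Frobenius norm, then $\mathbb P(|f-\mathbb Ef|>x)\le2e^{-cdx^2}$ under Haar measure, with an absolute constant $c>0$.*

## 5 Our Work

### 5.1 The Rate of Staggered Training

**Theorem 1 (Optimal-Rate Training without Convexity).** *Fix $\kappa>1$, $\eta>0$ and a lattice $\Gamma$. There are parameters $\alpha,K$ and a constant $c>0$ with the following property. Suppose that A1–A3 hold, $d\ge1/c$ and $\rho R\le cLd$. Then `StaggerGD` uses $\mathrm{poly}(d)$ evaluations of $\ell$ and its first two derivatives, always returns $\hat w$ with*
$$\ell(\hat w)\le\ell^*+\varepsilon,$$
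*and satisfies*
$$\mathbb E\,\mathrm{len}\le B(\varepsilon)+\Big(\tfrac12\log_2(2\pi eG)+\eta\Big)d.$$
*For scalar grids, $\frac12\log_2(2\pi eG)=0.2546\ldots$*

**Remark.** A Hessian that changes by its full size $L\sqrt d$ over the distance $R$ has $\rho R\approx L\sqrt d$. The theorem permits variation faster than this by a factor of order $\sqrt d$. The quadratic model at $w^*$ may therefore be useless at $\hat w$.

**Idea.** One rounding step is short enough to be analysed with the current Hessian. Its cost is a resolvent trace on the free subspace. That trace concentrates strongly enough to be controlled at all points simultaneously, so it does not matter where retraining takes us.

We use the units of Section 3, and logarithms without a subscript are natural. It suffices to prove the bound along any sequence of instances with $d\to\infty$ and $\rho/\sqrt d\to0$. All $o(1)$ terms refer to such a sequence and are uniform in $j$. Constants $C$ may depend on $\kappa,\Gamma,\alpha,K$.

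**Lemma 4 (Properties of the Schedule).** *The function $S_p$ is well defined, smooth and concave, with $S_p(0)=1$ and $\alpha\le S_p'\le1$. Moreover,*
$$r\sum_{j=1}^J\log S_j(T)\le\sum_{k=1}^d\log(1+T\bar\lambda_k).\tag{4}$$

*Proof.* Write $m_k=1+\tau\bar\lambda_k$ and $D_k=pm_k+(1-p)s$. The left side of (1) equals $1-p\Psi(p,s)$, where
$$\Psi(p,s)=\frac1d\sum_k\frac{m_k-s}{D_k}.$$
We have $\partial_s\Psi<0$ and $\partial_p\Psi\le0$. Hence the root is unique, smooth, nonincreasing in $p$, and lies in $[1+\alpha\tau,1+\tau]$.

The inequality $s\le S_p(\tau)$ says that $s$ is at most the harmonic mean of the $D_k$. That mean is jointly concave in $(\tau,s)$, so $S_p$ is concave. The bounds on $S_p'$ follow.

Finally, consider $\frac1d\sum_k\log D_k-(1-p)\log s$ along $s=S_p(\tau)$. Its partial derivative in $s$ vanishes by (1). Its partial derivative in $p$ is $\Psi+\log s=\log s$. It tends to $0$ as $p\to0$, and therefore
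$$\int_0^1\log S_p(\tau)\,\mathrm dp=\frac1d\sum_k\log m_k.$$
The left side of (4) is $d$ times a right-endpoint Riemann sum of this nonincreasing integrand. □

In particular, (2) gives $a(1-a)\le\sigma^2\le1/\alpha$. Thus $\sigma$ and the $\Delta_j$ lie between positive constants that do not depend on $K$.

**Lemma 5 (Regularity and Running Time).**

*(a) There is a constant $\gamma>0$ with $\|\nabla^2V_j\|\le1/(2\gamma)$. The Hessian of $V_j$ is $\rho_V$-Lipschitz in the Frobenius norm, where $\rho_V=K\rho+C$.*

*(b) If stage $j$ is reached, then $w=w^{(j-1)}$ satisfies $\|P_{F_j}\nabla V_j(w)\|\le\delta$ and $\nabla^2V_j(w)|_{F_j}\succeq-\delta I$, where $\delta=C/\sqrt d$.*

*(c) We have $V_j(w^{(j)})\le V_{j-1}(w^{(j-1)})+C$ and $\|w^{(j)}\|\le C\sqrt d$. The total number of steps is polynomial in $d$.*

*Proof.* With $\tau=h'((\ell-c_j)/d)\in[0,K]$,
$$\nabla V_j=w+\tau\nabla\ell,\qquad \nabla^2V_j=I+\tau\nabla^2\ell+\frac{h''}{d}\nabla\ell\,\nabla\ell^\top.\tag{5}$$
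Smoothness gives $\|\nabla\ell\|^2\le2(\ell-\inf\ell)$. By A2, this is at most $6d$ wherever $h''\ne0$ or $\ell\le\ell^*+\varepsilon$. Hence $\tau$ is $C/\sqrt d$-Lipschitz, and the rank-one term is bounded and $C$-Lipschitz. Since $\|\nabla^2\ell\|_F\le\sqrt d$, part (a) follows.

The stopping rule gives (b) for $V_{j-1}$, with $1/d$ in place of $\delta$. Since $0\le c_j-c_{j-1}\le C$, passing to $V_j$ changes the gradient by $O(d^{-1/2})$ and the Hessian by $O(1/d)$.

For (c), note that $V_j\le V_{j-1}$ pointwise. The rounding step is bounded and lies in $F_j$, so it raises $V_j$ by at most $C$. Retraining never raises $V_j$. Thus $\frac12\|w^{(j)}\|^2\le V_j(w^{(j)})\le Cd$.

After its first $d$ steps, every move of Retrain lowers the objective by at least $\min\{\gamma/(2d^2),\,1/(3\rho_V^2d^3)\}$, by Taylor's theorem. The total decrease available is $Cd$. □

**Lemma 6 (Cost of One Rounding).** *Fix an integer $m$ and put $z=1/(\gamma m)$. Condition on the history before a stage $j$ that is reached and has $p_j\ge z$. Let $w=w^{(j-1)}$, $A=\nabla^2V_j(w)|_{F_j}+\delta I\succeq0$ and*
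$$s_j=\frac{d_j}{\operatorname{tr}(A+zI)^{-1}}.$$
*Then*
$$\mathbb E\,V_j(w^{(j)})\le V_j(w)+\frac{r\sigma^2}{2S_j(T)}\,s_j+o(1).$$

*Proof.* Drop the index $j$ from $V,F,E,e$, and let constants in this proof also depend on $m$. Given the history, $E$ is a uniformly random orthonormal frame in $F$. Since Retrain is monotone, it suffices to bound $V$ after its first $m$ gradient steps.

*Step 1: the nonlinear remainder is small in random directions.* Let
$$\Phi(y)=\nabla V(w+y)-\nabla V(w)-\nabla^2V(w)y.$$
This map is $C$-Lipschitz, and $\|D\Phi(y)\|_F\le\rho_V\|y\|$. Let $Y$ be a centred Gaussian vector with covariance $\Sigma\preceq(C/d)I$. The Gaussian Poincaré inequality gives
$$\mathbb E\|\Phi(Y)-\mathbb E\Phi(Y)\|^2\le C\rho_V^2/d.$$
For a unit vector $b$, the function $\langle b,\Phi\rangle$ vanishes at $0$. Its Hessian $\partial_b\nabla^2V$ has Frobenius norm at most $\rho_V$ (mollify $V$ if necessary). Interpolating along $\sqrt t\,Y$ gives
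$$|\mathbb E\langle b,\Phi(Y)\rangle|\le\tfrac12\|\Sigma\|_F\,\rho_V\le C\rho_V/\sqrt d.$$
Hence $\mathbb E\|\Phi(Y)\|=o(1)$.

Now consider the vectors $y_\beta=\sum_{l=0}^mA^lE\beta_l$, where $\beta_l\in\mathbb R^r$ and $\|\beta_l\|\le C$. By Gram–Schmidt, the columns of $E$ are within $o(1)$, in mean, of independent $\mathcal N(0,P_F/d_j)$ vectors. So $\mathbb E\|\Phi(y_\beta)\|=o(1)$ for each fixed $\beta$. The map $\beta\mapsto\Phi(y_\beta)$ is $C$-Lipschitz on a fixed compact set. A finite net therefore shows that
$$\Xi:=\sup_\beta\|\Phi(y_\beta)\|\quad\text{satisfies}\quad\mathbb E\,\Xi=o(1).$$

*Step 2: comparison with a convex quadratic.* Define
$$y^0=Ee,\qquad y^{i+1}=y^i-\gamma(I-EE^\top)Ay^i.$$
By induction, each $y^i$ with $i\le m$ has the form $y_\beta$. Let $w+x^i$ be the true gradient iterates, so that $x^0=y^0$. Lemma 5 gives
$$\|x^{i+1}-y^{i+1}\|\le2\|x^i-y^i\|+C(\delta+\Xi).$$
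All these vectors lie in a bounded subset of $F$, on which $V(w+\cdot)$ is $C$-Lipschitz. The second-order Taylor remainder at $y^m$ equals $\int_0^1\langle\Phi(ty^m),y^m\rangle\,\mathrm dt$. Therefore
$$V(w+x^m)\le V(w)+\tfrac12\langle y^m,Ay^m\rangle+C(\delta+\Xi).$$

*Step 3: the value of the quadratic.* The $y^i$ are gradient descent iterates for a convex quadratic on the affine space $\{y\in F:E^\top y=e\}$. For every $y$ in that space, the standard convex bound gives
$$\tfrac12\langle y^m,Ay^m\rangle\le\tfrac12\langle y,Ay\rangle+\frac{\|y-Ee\|^2}{2\gamma m}\le\tfrac12\langle y,(A+zI)y\rangle.$$
The minimum of the right side is $\frac12e^\top\big(E^\top(A+zI)^{-1}E\big)^{-1}e$.

The eigenvalues of $A+zI$ lie between positive constants, and $E$ is a uniform frame. Hence $E^\top(A+zI)^{-1}E-s_j^{-1}I_r\to0$ in probability. By Lemma 1, $e$ is independent of $E$, and $\mathbb E\|e\|^2=rG\Delta_j^2=r\sigma^2/S_j(T)$. Taking expectations finishes the proof. □

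**Lemma 7 (Uniform Bound on the Residual Curvature).** *Fix $z$ as in Lemma 6. With probability $1-o(1)$, every stage that is reached and has $p_j\ge z$ satisfies*
$$s_j\le(1+z)S_j(\tau_j)+o(1),\qquad\text{where }\ \tau_j=h'\Big(\frac{\ell(w^{(j-1)})-c_j}{d}\Big).$$

*Proof.* The point $w^{(j-1)}$ depends on $F_j$, so we first control all points at once.

For fixed $w$, the moment $d_j^{-1}\operatorname{tr}\big((\nabla^2\ell(w)|_{F_j})^n\big)$ is a $2n/\sqrt{d_j}$-Lipschitz function of $U$. Signs of columns are irrelevant here, so Lemma 3 applies. For $n\le\log d$, a deviation of $d^{-1/4}$ from the mean has probability at most $2\exp(-c'zd^{3/2}/\log^2d)$.

The ball of radius $d$ has a $1/d$-net with $e^{O(d\log d)}$ points. A union bound and A1 give an event of probability $1-o(1)$ on which all these moments are within $o(1)$ of their means, for all $\|w\|\le d$ and all $j$ with $p_j\ge z$. By Lemma 5, this covers the iterates.

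Suppose that on this event the claim fails by a fixed amount along a subsequence. Pass to a further subsequence on which $p_j\to p$ and $\tau_j\to\tau$. We may also assume that the spectral law of $\nabla^2\ell(w^{(j-1)})$ tends to some $\nu$, and the empirical law of $\bar\lambda$ to some $\nu_0$. Define $S_p(\tau)$ by (1) with $\nu_0$, so that $S_j(\tau_j)\to S_p(\tau)$.

Let $\mu$ be the law of $1+\tau y$ for $y\sim\nu$. The rank-one term in (5) and the shift $\delta I$ do not affect limiting spectral laws. By the moment bounds and Lemma 2, the spectral law of $A$ tends to $\mu_p$. As $A\succeq0$, the law $\mu_p$ is supported in $[0,\infty)$, and $s_j\to s:=1/g_{\mu_p}(z)$.

The law $\mu$ may have negative support, so we must justify using (3) at $x=z$. The function
$$\omega(x)=x+\frac{1-p}{p\,g_{\mu_p}(x)}$$
is real analytic on $(0,\infty)$, with $\omega'\ge1$. Thus $p\,g_{\mu_p}\circ\omega^{-1}$ continues $g_\mu$ analytically, with real values, to $(\omega(0+),\infty)$. By Stieltjes inversion, such a continuation cannot pass through $-\min\operatorname{supp}\mu$. Consequently, for $\omega=\omega(z)=z+(1-p)s/p$, we have $1+\omega+\tau y>0$ on $\operatorname{supp}\nu$, and
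$$\frac ps=\int\frac{\mathrm d\nu(y)}{1+\omega+\tau y}.$$

For $x>-1$ we have $\frac1{1+x}\ge1-\frac{x}{1+\max(x,0)}$. Since stage $j$ was reached, A3 holds at $w^{(j-1)}$, and it remains true with $\bar\lambda$ in place of $\lambda$. Applying it with $t=\tau/(1+\omega)$ gives
$$\frac ps\ge\int\frac{\mathrm d\nu_0(\lambda)}{1+\omega+\tau\lambda},\qquad\text{that is,}\qquad\int\frac{s\,\mathrm d\nu_0(\lambda)}{p(1+z+\tau\lambda)+(1-p)s}\le1.$$
Because $1+z+\tau\lambda\le(1+z)(1+\tau\lambda)$, the left side of (1) is at most $1$ at $s/(1+z)$. Hence $s\le(1+z)S_p(\tau)$, a contradiction. □

*Proof of Theorem 1.* The fallback ensures the loss bound, and Lemma 5 bounds the running time. It remains to bound the length.

*The objective at termination.* Convexity of $h$ gives
$$V_j(w^{(j-1)})\le V_{j-1}(w^{(j-1)})-\tau_j(c_j-c_{j-1}).$$
Concavity of $S_j$ gives, whatever the value of $\tau_j$,
$$S_j(\tau_j)-\tau_jS_j'(T)\le S_j(T)-TS_j'(T).$$
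Combine these inequalities with (2) and Lemmas 6 and 7. On the exceptional event of Lemma 7, use $s_j\le C$. For $p_j\ge z$ we obtain
$$\mathbb E\Big[\mathbf 1_{\{\text{stage }j\text{ reached}\}}\big(V_j(w^{(j)})-V_{j-1}(w^{(j-1)})\big)\Big]\le b_j+Cz+o(1),$$
where
$$b_j=\frac{r\sigma^2}{2}\Big(1-\frac{TS_j'(T)}{S_j(T)}\Big)\ge0.$$
The stages with $p_j<z$ contribute at most $Czd$ in total, by Lemma 5(c). In both places $C$ is independent of $z$.

By (2),
$$\sum_jb_j=\tfrac12\sigma^2d-T(1-a)\bar\varepsilon=\tfrac12\sigma^2d-\tfrac12(1-a)^2d.$$
Also $\ell((1-a)w^*)\le\ell^*+a^2d/2=c_0$, so $V_0(w^{(0)})\le\frac12(1-a)^2d$.

Let $V_{\rm end}$ be the value of $V_j(w^{(j)})$ at the last stage performed. The algorithm does not depend on $z$, so we may sum the bounds and then let $z\to0$. This yields
$$\mathbb E\,V_{\rm end}\le\big(\tfrac12\sigma^2+o(1)\big)d.\tag{6}$$

*The fallback is rare.* If it occurs at stage $j$, then $\ell(w^{(j)})-c_j\ge\alpha\varepsilon$. Since $h(x)\ge Kx-1$, this forces $V_{\rm end}\ge(K\alpha/(2\kappa)-1)d$. For $K>2\kappa/\alpha$, the fallback probability $\pi_{\rm f}$ therefore satisfies
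$$\pi_{\rm f}\le\frac{\sigma^2/2+o(1)}{K\alpha/(2\kappa)-1}.\tag{7}$$

*The code length.* Let $\varphi_\sigma$ be the density of $\mathcal N(0,\sigma^2I_d)$, and let $v=\prod_j\Delta_j^r$. The coding probability of $q$ is $v\varphi_\sigma(q)/Z$. Averaging over the shifts shows that the normalizer has $\mathbb EZ=1$, so $\mathbb E\log(1+Z)\le\log2$.

Without fallback, the length in nats is at most
$$\frac{\|\hat w\|^2}{2\sigma^2}+\frac d2\log(2\pi G)+\frac r2\sum_j\log S_j(T)+\log(1+Z)+O(1).$$
Now use $\frac12\|\hat w\|^2\le V_{\rm end}$, (4) and (6). We get
$$\mathbb E\,\mathrm{len}\le\frac12\sum_k\log_2(1+T\bar\lambda_k)+\frac d2\log_2(2\pi eG)+C_0\pi_{\rm f}d+o(d),$$
where $C_0$ does not depend on $K$.

The first term is at most $B(\varepsilon)+O_\kappa(\alpha)d$. Choose $\alpha$ so that this error is below $\eta d/3$. Then use (7) to choose $K$ with $C_0\pi_{\rm f}\le\eta/3$. □

**Significance.** The algorithm never solves a global optimization problem, and it uses the Hessian only to leave saddle points. The compensation that `GPTQ` computes from a fixed matrix is supplied by gradient descent on the true loss. If the reference spectrum is chosen wrongly, only the bound on the length is lost.

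### 5.2 A Matching Lower Bound

**Theorem 2 (Converse).** *Suppose that a quantizer satisfies $\mathbb E\,\ell(\hat w)\le\ell^*+\varepsilon$ for every convex quadratic loss with spectrum $\lambda$ and $\|w^*\|=R$. Then its worst-case expected length over these losses is at least*
$$B(\varepsilon)-\tfrac12\log_2\kappa-\log_2e.$$

*Proof.* For $x>0$, let $T_x=\max\{R^2/(2x)-1/L,\,0\}$ and
$$\tilde B(x)=\frac12\sum_{k\ge2}\log_2(1+T_x\lambda_k).$$
This function is convex and nonincreasing, and $\tilde B(\varepsilon)=B(\varepsilon)-\frac12\log_2\kappa$. We may assume $\lambda_2>0$, since otherwise there is nothing to prove.

Let $O$ be Haar orthogonal, and let $w^*$ be $R$ times its first column. Take
$$\ell(w)=\tfrac12(w-w^*)^\top O\operatorname{diag}(\lambda)O^\top(w-w^*).$$
Fix a point $w$. Then $O^\top w$ is distributed as a scalar multiple of a standard Gaussian vector $g$. Put $Q=\sum_{k\ge2}\lambda_kg_k^2$. Minimizing over the scalar gives
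$$\ell(w)\ge\min_t\tfrac12\big[L(tg_1-R)^2+t^2Q\big]=\frac{LR^2}{2}\cdot\frac{Q}{Lg_1^2+Q}.$$
Therefore
$$\mathbb P(\ell(w)\le x)\le\mathbb P(g_1^2\ge T_xQ)\le\mathbb E\,e^{-T_xQ/2}=2^{-\tilde B(x)}.$$
Equivalently, $\mathbb P(\tilde B(\ell(w))\ge y)\le2^{-y}$ for every $y>0$.

Fix the seed and sum over the codewords. Kraft's inequality gives $\mathbb P\big(\tilde B(\ell(\hat w))\ge\mathrm{len}+y\big)\le2^{-y}$. Integrating in $y$ and applying Jensen's inequality,
$$\mathbb E\,\mathrm{len}+\log_2e\ \ge\ \mathbb E\,\tilde B(\ell(\hat w))\ \ge\ \tilde B(\varepsilon).\qquad□$$

**Corollary 1 (Exact Rate).** *Fix $\kappa>1$, and let $d\to\infty$ with $\rho R=o(Ld)$. Over the class defined by A1–A3, the smallest worst-case expected length that guarantees $\ell(\hat w)\le\ell^*+\varepsilon$ is $B(\varepsilon)+o(d)$. For every $\eta>0$, it is attained to within $\eta$ bit per weight in polynomial time.*

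*Proof.* The quadratics of Theorem 2 belong to the class. For the upper bound, apply Theorem 1 with a lattice whose $G$ is close to $1/(2\pi e)$. □

**Implications.** For a given curvature profile, convex quadratics are already the hardest losses to quantize. Nonconvexity and rotating eigenspaces cost no extra bits per weight, even for an efficient algorithm.

### 5.3 A Dimension-Free Guarantee

If $B(\varepsilon)\ll d$, an error of $\eta d$ bits is too large. We remove it by giving up the grid. This also removes the restriction on $\rho$, but it requires A3 at every point.

**Theorem 3 (Dimension-Free Rate).** *Let $\kappa\ge2$ and $\eta\in(0,1)$. Assume A1 and A2, and assume that the inequality in A3 holds on all of $\mathbb R^d$. There is a quantizer with*
$$\mathbb E\,\ell(\hat w)\le\ell^*+\varepsilon,\qquad\mathbb E\,\mathrm{len}\le(1+\eta)B(\varepsilon)+C_\eta\log\kappa.$$
*For fixed $\eta$, with probability at least $0.99$ it runs in time polynomial in $d$, $\kappa$ and $\rho R/L$.*

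**Lemma 8 (Steering a Gaussian Path).** *Let $\xi=(\xi_1,\dots,\xi_n)$ consist of independent standard Gaussian vectors. Let $u_i$ be a unit vector determined by $\xi_1,\dots,\xi_{i-1}$, and let $b\ge0$. From a list of independent copies of $\xi$, one can select a copy in which the vectors $\xi_i-bu_i/\sqrt n$ are independent standard Gaussians. Only the copies up to the selected index $I$ are examined, and*
$$\mathbb E\log I\le b^2/2+b+3.$$
*Moreover, $\mathbb E\sqrt I$ is bounded for bounded $b$.*

*Proof.* For $b=0$, take the first copy. Otherwise let $X=n^{-1/2}\sum_i\langle u_i,\xi_i\rangle$, which is standard normal. The desired law has density
$$e^{bX-b^2/2}=\int be^{b\theta-b^2/2}\,\mathbf 1_{\{X\ge\theta\}}\,\mathrm d\theta.$$
So draw $\theta$ with density $be^{b\theta-b^2/2}\,\mathbb P(X\ge\theta)$, and select the first copy with $X\ge\theta$.

The threshold $\theta$ is distributed as an $\mathcal N(b,1)$ variable minus an independent exponential variable. Also
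$$\mathbb E[I\mid\theta]=1/\mathbb P(X\ge\theta)\le\sqrt{2\pi}\,e^{(\max(\theta,0)+1)^2/2}.$$
Both bounds follow from Jensen's inequality. □

*Proof of Theorem 3.* Use the units and the quantities $\alpha,\bar\varepsilon,a,T$ of Section 3, with the original spectrum $\lambda$. Write $N=N_\lambda$ and
$$\hat N(t)=N(t)-tN'(t)=\sum_k\Big(\frac{t\lambda_k}{1+t\lambda_k}\Big)^2.$$

*A compensation matrix.* For each $w$ and $t>0$ there is a matrix $W$ with
$$\|I-W\|_F^2\le\hat N(t),\qquad\operatorname{tr}\big(W^\top\nabla^2\ell(w)W\big)\le N'(t).\tag{8}$$
Indeed, minimizing the trace over this ball is a trust-region problem. Let $h_i$ be the Hessian eigenvalues. By strong duality [21, Appendix B], the optimal value is the supremum of
$$\frac1s\Big(\sum_i\frac{sh_i}{1+sh_i}-\hat N(t)\Big)$$
over those $s>0$ with all $1+sh_i>0$. By A3 and concavity, the sum is at most $N(s)\le\hat N(t)+sN'(t)$. This proves (8).

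*The walk.* Put $\sigma_0^2=(1-a)^2d/N(T)$, $t_j=(1-\alpha)^jT$ and $v_j=\alpha\sigma_0^2t_j/T$. The encoder holds a point $w$, initially $(1-a)w^*$. The decoder holds a point $x$, initially $0$. Write $y=w-x$, and let $y_j$ be its value at the start of round $j\ge0$.

Round $j$ consists of $n_j$ small steps. With $v=v_j/n_j$ and $\delta=\alpha\|y_j\|/n_j$, each step is
$$w\leftarrow w+\sqrt v\,WZ,\qquad x\leftarrow x+\sqrt v\,Z+\delta u.$$
Here $Z$ is standard Gaussian, $u=y/\|y\|$ (any unit vector if $y=0$), and $W$ satisfies (8) at $(w,t_j)$.

Conditionally on the past, one step gives $\mathbb E\|y'\|\ge\|y\|-\delta$ and $\mathbb E\|y'\|^2\le(\|y\|-\delta)^2+v\hat N(t_j)$. Summing over the round,
$$\mathbb E\|y_{j+1}\|^2\le(1-\alpha)^2\,\mathbb E\|y_j\|^2+v_j\hat N(t_j).$$
So $Y_j=T\,\mathbb E\|y_j\|^2/(\sigma_0^2t_j)$ satisfies
$$Y_0\le N(T),\qquad Y_{j+1}\le(1-\alpha)Y_j+\frac{\alpha}{1-\alpha}\hat N(t_j).\tag{9}$$
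In particular $Y_j\le N(T)/(1-\alpha)$, which gives $\mathbb E\|y_j\|^2\le(1-\alpha)^{j-1}d$.

*The loss.* The increments of $w$ have mean zero. By (8), the second-order Taylor terms total at most
$$\frac12\sum_jv_jN'(t_j)\le\frac{\sigma_0^2N(T)}{2T}=(1-a)\bar\varepsilon.$$
If all $n_j\ge n$, the third-order terms total $O(\rho d^{3/2}\sigma_0^3/\sqrt n)$. Since $N(T)\ge\frac12$, a polynomial $n$ makes this at most $\alpha\varepsilon/2$. Thus $\mathbb E\,\ell(w)\le\ell^*+\bar\varepsilon+\alpha\varepsilon/2$, and A2 gives $\mathbb E\|\nabla\ell(w)\|^2\le3d$.

After $O_\alpha(\log\kappa)$ rounds, smoothness and Cauchy–Schwarz give $\mathbb E\,\ell(x)\le\mathbb E\,\ell(w)+\alpha\varepsilon/2$. We output $\hat w=x$.

*The length.* Let $b^2=\alpha^2\|y_j\|^2/v_j$. Split round $j$ into $M$ pieces of $n$ steps each. Generate each piece by Lemma 8 with parameter $b/\sqrt M$, using fresh shared samples. Each increment of $x$ is then $\sqrt v\,\xi_i$, so the decoder needs only $M$ and the selected indices.

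Send $M$ in unary, and each index $I$ with $(1+\alpha)\log I+O_\alpha(1)$ nats. The expected cost of the round is at most $(1+\alpha)^2b^2/2+C_\alpha M$. Taking $M=1+\lfloor\alpha b^2/C_\alpha\rfloor$ makes this at most $(1+O(\alpha))b^2/2+C_\alpha$.

We have $\mathbb Eb^2=\alpha Y_j$. Also $\hat N(t)\ge(1-\alpha)^2\hat N(t_j)$ on $[t_{j+1},t_j]$. Summing (9) therefore gives
$$\alpha\sum_jY_j\le N(T)+(1-\alpha)^{-3}\int_0^T\hat N(t)\frac{\mathrm dt}{t}\le(1-\alpha)^{-3}\sum_k\log(1+T\lambda_k).$$
Since $T\le(1+4\alpha)(\kappa-1)$, the claimed length follows for small $\alpha$.

*The running time.* The parameter $b/\sqrt M$ is bounded in terms of $\alpha$. By Lemma 8, the square root of the total number of examined copies has expectation at most a constant times the expected number of pieces. That number is polynomial, and Markov's inequality finishes the proof. □

## 6 Comparison with One-Shot Rounding

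Call a quantizer *one-shot* if its encoder sees only $w^*$ and $\nabla^2\ell(w^*)$. This covers the methods of Section 2.2 applied to the full Hessian, with any damping and unlimited computation.

**Theorem 4 (Retraining Halves the Number of Bits).** *Let $3\mid d$, $L=1$ and $R^2=d$. Let $\lambda$ consist of $d/3$ ones followed by zeros, and let $\rho$ be a sufficiently large absolute constant. Every one-shot quantizer that guarantees $\ell(\hat w)\le\ell^*+\varepsilon$ almost surely on the class A1–A3 has worst-case expected length at least*
$$\tfrac13d\log_2\kappa-Cd,$$
*where $C$ is an absolute constant. For fixed $\kappa$ and large $d$, `StaggerGD` on scalar grids needs at most $\frac16d\log_2\kappa+0.26\,d$ bits in expectation.*

*Proof.* The upper bound is Theorem 1.

For the lower bound, let $\mathcal M\subset\mathbb R^3$ be the helicoid $z\cos y=x\sin y$. It is a minimal surface with a uniform tubular neighbourhood and bounded derivatives of curvature. Its principal curvatures are $\pm k$ with $0<k\le1$, and its tangent plane at the origin is $z=0$.

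Choose a smooth function $\phi$ with $\phi(s)=s^2/2$ near $0$, $0\le\phi'(s)\le s$ and $|\phi''|\le1$. Make it constant for $s\ge s_0$, where $s_0\le\frac12$ is smaller than the width of the neighbourhood. At distance $s<s_0$ from the surface, the Hessian of $\phi(\operatorname{dist}(\cdot,\mathcal M))$ has eigenvalues
$$\phi''(s),\qquad\frac{k\phi'(s)}{1+sk},\qquad-\frac{k\phi'(s)}{1-sk}.$$
The last two have a nonpositive sum. Hence the signed effective dimension is at most $t/(1+t)$ everywhere.

Split $w$ into blocks $w_i\in\mathbb R^3$, and consider
$$\ell(w)=\sum_{i=1}^{d/3}\phi\big(\operatorname{dist}(w_i-w_i^*,\mathcal M_i)\big).$$
Each $\mathcal M_i$ is either the plane $z=0$ or a rotation of $\mathcal M$ about the $z$-axis. All these losses satisfy A1–A3, and they have the same Hessian at $w^*$. By continuity in the rotation angles, a one-shot output must almost surely be acceptable for all of them at once.

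Consider a block displacement $(u,z)\in\mathbb R^2\times\mathbb R$. Rotate the helicoid so that, in its coordinates, $u=(x,y)$ with $x\ge0$ and $y=\min(\|u\|/\sqrt2,1)$. Within unit distance of $(u,0)$, the function defining $\mathcal M$ has gradient of norm at most $2+x$. Hence
$$\operatorname{dist}((u,0),\mathcal M)\ge\frac{x\sin y}{2+x}\ge c\min(\|u\|^2,1).$$
Either this helicoid or the plane therefore charges at least $c'D(u,z)$, where $D(u,z)=\min(z^2+\|u\|^4,1)$. The output must satisfy
$$\sum_iD(\hat w_i-w_i^*)\le C\varepsilon.\tag{10}$$

Take $w^*$ uniform on $[-1,1]^d$. For a fixed codeword, each block has
$$\mathbb E\,e^{-\kappa D}\le e^{-\kappa}+\int e^{-\kappa(z^2+\|u\|^4)}\,\mathrm du\,\mathrm dz\le C/\kappa.$$
Since $\kappa\varepsilon=d/2$, Chernoff's bound shows that this codeword satisfies (10) with probability at most $2^{-Y}$, where $Y=\frac13d\log_2\kappa-Cd$.

A prefix-free code has at most $2^{Y-x}$ words of length at most $Y-x$. So $\mathbb P(\mathrm{len}\le Y-x)\le2^{-x}$, and $\mathbb E\,\mathrm{len}\ge Y-\log_2e$. □

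## 7 Conclusion

Staggering the constraints turns annealed training into a quantizer with the optimal worst-case rate for smooth nonconvex losses. That rate is determined by the signed effective dimension on the set of acceptable weights, and no one-shot method reaches it in general.

The results have limits. `StaggerGD` uses full gradients, a dense random rotation and entropy coding, so Theorem 1 does not cover unmodified `ASkewSGD` on a prescribed fixed-width grid. Its dimension threshold comes from a compactness argument and is not explicit. We report no experiments, and we have not estimated reference spectra for practical networks. Mini-batch gradients and fast structured rotations are the natural next steps.
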